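\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{standing}{Standing assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of distributed convergence in average aggregative games with coupling constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parise, Gentile and Lygeros introduced a distributed algorithm for average aggregative games with affine coupling constraints. Their main theorem states that it converges to an $\varepsilon$-Nash equilibrium if the agents communicate often enough between updates. We give an elementary, self-contained proof. One convex combination replaces the theory of set convergence and of parametric variational inequalities, and convergence of the iteration is derived directly from the projection inequality. The proof needs no constraint qualification, keeps the original step size, and shows that $O(\log(1/\varepsilon))$ communications per update suffice. We make explicit a non-emptiness hypothesis that the original argument uses tacitly, and show that the statement is false without it.
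\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} an average aggregative game, each agent feels the rest of the population only through the mean of all strategies. When the agents share a resource of limited capacity, this mean must also satisfy a constraint. On a sparse network no agent observes the mean, so neither the costs nor the constraint can be evaluated locally.

Parise, Gentile and Lygeros~\cite{PGL} let each agent replace the mean by the outcome of $\nu$ rounds of local averaging. Their main result~\cite[Theorem~1]{PGL} is that the resulting primal-dual algorithm converges to an $\varepsilon$-Nash equilibrium once $\nu$ is large. This paper gives a simpler proof.

\subsection*{Main contributions}

As in~\cite{PGL}, we consider a variational inequality (VI) over the set $\Q_\nu$ of strategies whose local averages are all feasible. We show that i) its solution is an almost-Nash equilibrium, and ii) the algorithm converges to that solution.

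The main simplification is in i). The proof in~\cite{PGL} approximates a unilateral deviation by another \emph{unilateral} deviation that lies in $\Q_\nu$. This requires control of each agent's feasible set at a moving equilibrium, and hence convergence of the equilibria themselves. A VI, however, can be tested at points where \emph{all} agents move. It is therefore enough to shift the deviation slightly towards one fixed point, which also gives an explicit error bound. For ii) we give a direct argument that needs no Lagrange multiplier. Beyond calculus, the whole proof uses only the contraction principle and the convergence of the powers of a primitive stochastic matrix.

The statement needs one correction. The proof in~\cite{PGL} starts from a solution of the VI over $\Q_\nu$, so it presupposes $\Q_\nu\ne\emptyset$. This does not follow from the printed assumptions, and without it the theorem can fail even when the game has a Nash equilibrium (Section~\ref{sec:example}). We assume that $\Q_\nu\neq\emptyset$ for at least one $\nu$. We add nothing else, and we drop the regularity condition~\cite[Assumption~2]{PGL} on the constraints.

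\subsection*{Comparison with the literature}

The two-step plan, the auxiliary VI and most of Lemma~\ref{lem:basic} come from~\cite{PGL}; we reprove what we use.\footnote{All numbering and comments refer to the arXiv text~\cite{PGL}. We have not been able to compare with the text of the journal version~\cite{PGLj}.} For step i), that paper establishes Kuratowski and Hausdorff convergence of three families of sets, and convergence of the VI solutions. It relies on a continuity theorem for parametric quadratic programs, two results of Mosco~\cite{Mosco} and one of Salinetti and Wets~\cite{SW}. None of these is needed here. Restoring feasibility by mixing with a strictly feasible point is a classical device~\cite{Robinson}, and Jacquot et al.~\cite{Jacquot} use an interior point to bound a different approximation of aggregative games. We also treat constraints that cannot be satisfied strictly.

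For step ii), \cite{PGL} invokes a convergence theorem from~\cite{Paccagnan}. The simplest analysis known to us is that of Belgioioso and Grammatico~\cite{BG}. Building on Yi and Pavel~\cite{YP}, they recognize the iteration as a preconditioned forward-backward method and apply monotone operator theory under Slater's condition. We use the same quadratic norm, which goes back to~\cite{HY,Condat,Vu}, and Lemma~\ref{lem:step} is the usual estimate in that norm, proved by hand. Under Slater's condition this lemma settles step ii) at once (Section~\ref{sec:slater}). For the general case we add an argument modelled on the energy estimate for gradient flows~\cite{Brezis}. Convergence without multipliers has been studied in convex optimization, for averaged primal-dual iterates in~\cite{Malitsky} and for augmented Lagrangian methods in~\cite{Andrews}. Here the operator need not be a gradient.

\textit{Organization:} Section~\ref{sec:problem} states the problem and the theorem. Section~\ref{sec:aux} collects preliminaries and Section~\ref{sec:proof} contains the proof. Section~\ref{sec:example} gives the counterexample and Section~\ref{sec:end} concludes. Textbook facts are labelled as propositions.

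\textit{Notation:} $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, $\one\in\R^N$ is the all-ones vector, and $[x;y]$ and $[x^i]_{i=1}^N$ are stacked vectors. Vector inequalities hold entrywise. The projection $p=\Pi_\K[u]$ onto a non-empty closed convex set $\K$ is the unique $p\in\K$ that satisfies the \emph{projection inequality} $(p-u)^\top(p-y)\le0$ for all $y\in\K$. An operator $F$ is $\alpha$-strongly monotone, with $\alpha>0$, if $(F(x)-F(y))^\top(x-y)\ge\alpha\|x-y\|^2$ on its domain.

\section{Problem formulation and main result}\label{sec:problem}

\subsection{Average aggregative games}

Agent $i\in\{1,\dots,N\}$ picks $x^i\in\X^i\subset\R^n$ and pays $J^i(x^i,\sigma_\infty(x))$, where $x=[x^i]_{i=1}^N\in\X:=\X^1\times\dots\times\X^N$ and $\sigma_\infty(x):=\frac1N\sum_jx^j$. Given $\hat A\in\R^{m\times n}$ and $\hat b\in\R^m$, the feasible set of this game $\G_\infty$ is
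\[
\Q_\infty:=\{x\in\X\mid \hat A\sigma_\infty(x)\le\hat b\}.
\]

\begin{standing}
Each $\X^i$ is compact and convex with non-empty interior. Each $J^i$ is continuously differentiable on $\X^i\times\operatorname{conv}(\X^1,\dots,\X^N)$, and $x^i\mapsto J^i(x^i,\sigma_\infty(x))$ is convex when the other strategies are fixed.
\end{standing}

\begin{definition}[$\varepsilon$-Nash equilibrium]
A point $\bar x\in\Q_\infty$ is an $\varepsilon$-Nash equilibrium of $\G_\infty$ if
$J^i(\bar x^i,\sigma_\infty(\bar x))\le J^i(y^i,\sigma_\infty(y))+\varepsilon$
for every $i$ and every $y\in\Q_\infty$ with $y^j=\bar x^j$ for all $j\ne i$.
\end{definition}

\subsection{Communication limitations}

The agents average their neighbors' messages with weights given by a matrix $T\in[0,1]^{N\times N}$.

\begin{assumption}[Network]\label{as:T}
$T$ is doubly stochastic and primitive, that is, its rows and columns sum to one and some power of $T$ has only positive entries.
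\end{assumption}

After $\nu\in\mathbb N$ rounds, agent $i$ holds the local average $\sigma^i_\nu(x):=\sum_j[T^\nu]_{ij}x^j$. The local counterpart of $\Q_\infty$ is
\[
\Q_\nu:=\{x\in\X\mid\hat A\sigma^j_\nu(x)\le\hat b\ \text{ for all } j\}.
\]

\subsection{Main result}

We write $\nabla_1J^i$ and $\nabla_2J^i$ for the gradients of $J^i$ in its two arguments.

\medskip
\noindent\textbf{Algorithm 1} (from \cite{PGL}). Fix $\nu\in\mathbb N$ and $\tau>0$. Start from $x_0\in\X$, $\lambda_0\in\R^{Nm}_{\ge0}$ and $\sigma_0^i=x_0^i$. For $k=0,1,\dots$, every agent $i$ computes
\begin{align*}
\mu^i_k&=\textstyle\sum_j[T^\nu]_{ji}\lambda^j_k,\\
x^i_{k+1}&=\Pi_{\X^i}\big[x^i_k-\tau\big(\nabla_1J^i(x^i_k,\sigma^i_k)+[T^\nu]_{ii}\nabla_2J^i(x^i_k,\sigma^i_k)+\hat A^\top\mu^i_k\big)\big],\\
\sigma^i_{k+1}&=\textstyle\sum_j[T^\nu]_{ij}x^j_{k+1},\\
\lambda^i_{k+1}&=\Pi_{\R^m_{\ge0}}\big[\lambda^i_k-\tau(\hat b-2\hat A\sigma^i_{k+1}+\hat A\sigma^i_k)\big].
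\end{align*}
Each of the two sums takes $\nu$ rounds of communication.

\begin{assumption}[Non-emptiness]\label{as:Q}
$\Q_\nu\ne\emptyset$ for some $\nu\in\mathbb N$.
\end{assumption}

This holds, for instance, if some $x\in\X$ has $\hat A\sigma_\infty(x)<\hat b$, or if some $\xi\in\bigcap_i\X^i$ has $\hat A\xi\le\hat b$. In its place, \cite{PGL} lists the condition
\begin{equation}\label{eq:old}
\{\hat A^\top s=0,\ \ \hat b^\top s\le0,\ \ s\ge0\}\ \Rightarrow\ s=0,
\end{equation}
which does not involve the sets $\X^i$ and which we do not need.

\begin{assumption}[Costs]\label{as:F}
Each $J^i$ is twice continuously differentiable, and $F_\infty(x):=[\nabla_{x^i}J^i(x^i,\sigma_\infty(x))]_{i=1}^N$ is strongly monotone on $\X$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:T}--\ref{as:F} there is $\bar\tau>0$ with the following property. For every $\varepsilon>0$ there is $\nu_\varepsilon$ such that, for all $\nu>\nu_\varepsilon$, all $\tau\in(0,\bar\tau]$ and all $(x_0,\lambda_0)\in\X\times\R^{Nm}_{\ge0}$, the sequence $(x_k)$ of Algorithm~1 converges to an $\varepsilon$-Nash equilibrium of $\G_\infty$. One can take $\nu_\varepsilon=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.
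\end{theorem}

\section{Auxiliary results}\label{sec:aux}

\subsection{Two standard facts}

\begin{proposition}[Perron--Frobenius, {\cite[Chapter~8]{HJ}}]\label{prop:PF}
Under Assumption~\ref{as:T}, $T^\nu\to\frac1N\one\one^\top$ geometrically fast.
\end{proposition}

\begin{proposition}\label{prop:VI}
Let $\K$ be non-empty, closed and convex, and let $F$ be $\alpha$-strongly monotone and $L$-Lipschitz on $\K$, with $L\geq\alpha$. Then exactly one $\bar x\in\K$ solves $\mathrm{VI}(\K,F)$, meaning that $F(\bar x)^\top(y-\bar x)\ge0$ for all $y\in\K$.
\end{proposition}

Indeed, the solutions are the fixed points of $x\mapsto\Pi_\K[x-\alpha L^{-2}F(x)]$, which is a contraction with factor $(1-\alpha^2/L^2)^{1/2}$.

\subsection{The auxiliary variational inequality}

Set $A_\nu:=T^\nu\otimes\hat A$ and $b:=\one\otimes\hat b$, so that $\Q_\nu=\{x\in\X\mid A_\nu x\le b\}$, and set $F_\nu(x):=[\nabla_{x^i}J^i(x^i,\sigma^i_\nu(x))]_{i=1}^N$. The errors caused by local averaging are
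\[
\delta_\nu:=\max_{x\in\X,\,j}\|\hat A(\sigma^j_\nu(x)-\sigma_\infty(x))\|,\qquad
\eta_\nu:=\max_{x\in\X}\|F_\nu(x)-F_\infty(x)\|.
\]

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:T} and~\ref{as:F}:
\begin{enumerate}
\item $\Q_\nu\subseteq\Q_{\nu+1}\subseteq\Q_\infty$ for all $\nu$;
\item $\delta_\nu$ and $\eta_\nu$ tend to zero geometrically fast;
\item there are $L\ge\alpha>0$ such that $F_\nu$ is $\alpha$-strongly monotone and $L$-Lipschitz for all large $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\sigma^i_{\nu+1}=\sum_jT_{ij}\sigma^j_\nu$ and $\sigma_\infty=\frac1N\sum_j\sigma^j_\nu$ are convex combinations of the $\sigma^j_\nu$, which gives 1). For a stochastic matrix $W$ put
\[
H(x,W):=\big[(\nabla_1J^i+W_{ii}\nabla_2J^i)\big(x^i,\textstyle\sum_jW_{ij}x^j\big)\big]_{i=1}^N,
\]
so that $F_\nu=H(\cdot,T^\nu)$ and $F_\infty=H(\cdot,\frac1N\one\one^\top)$. The map $H$ is continuously differentiable on a compact convex set, hence Lipschitz. This gives a common constant $L$ and, with Proposition~\ref{prop:PF} and the boundedness of $\X$, statement 2). Since $\nabla_xH$ is uniformly continuous, the Lipschitz constant of $F_\nu-F_\infty$ tends to zero. If $F_\infty$ is $2\alpha$-strongly monotone, then $F_\nu$ is $\alpha$-strongly monotone once this constant is below $\alpha$.
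\end{proof}

Thus, under Assumptions~\ref{as:T}--\ref{as:F}, $\mathrm{VI}(\Q_\nu,F_\nu)$ has a unique solution $\bar x_\nu$ for all large $\nu$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

There are two steps.
\begin{enumerate}
\item Theorem~\ref{thm:nash} shows that $\bar x_\nu$ is an $\varepsilon_\nu$-Nash equilibrium with $\varepsilon_\nu=O(\delta_\nu+\eta_\nu)$.
\item Theorem~\ref{thm:alg} shows that $x_k\to\bar x_\nu$ whenever $1/\tau-\tau\|A_\nu\|^2\ge L^2/\alpha$.
\end{enumerate}
By Lemma~\ref{lem:basic}, $\varepsilon_\nu\to0$ geometrically. A doubly stochastic matrix has norm one, so $\|A_\nu\|=\|\hat A\|$ and a single $\bar\tau$ works for all large $\nu$. Theorem~\ref{thm:main} follows.

\subsection{The auxiliary solution is an almost-Nash equilibrium}

Let $D$ be the diameter of $\X$ and $M:=\max_{x\in\X}\|F_\infty(x)\|$.

\begin{theorem}\label{thm:nash}
Under Assumptions~\ref{as:T}--\ref{as:F} there is $\gamma>0$ such that, for all large $\nu$, the point $\bar x_\nu$ is an $\varepsilon_\nu$-Nash equilibrium of $\G_\infty$ with $\varepsilon_\nu:=D(\eta_\nu+M\delta_\nu/\gamma)$.
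\end{theorem}

\begin{proof}
Call row $\ell$ of the constraint \emph{slack} if $\hat A_\ell\sigma_\infty(x)<\hat b_\ell$ for some $x\in\bigcup_{\nu\in\mathbb N}\Q_\nu$. Pick one such $x$ for each slack row and let $x^\circ$ be their mean. (If no row is slack, let $x^\circ$ be any point of the union.) The $\Q_\nu$ are nested convex subsets of $\Q_\infty$. Hence $x^\circ\in\Q_\nu$ for all large $\nu$, and there is $\gamma>0$ with $\hat A_\ell\sigma_\infty(x^\circ)\le\hat b_\ell-\gamma$ for every slack row.

Take $\nu$ so large that $\bar x:=\bar x_\nu$ exists, $x^\circ\in\Q_\nu$ and $\theta:=\delta_\nu/\gamma\le1$. Then $\bar x\in\Q_\nu\subseteq\Q_\infty$. Let $y\in\Q_\infty$ differ from $\bar x$ only in the strategy of agent $i$. We claim that
\[
\tilde y:=(1-\theta)y+\theta x^\circ\in\Q_\nu .
\]
By convexity $\tilde y\in\X$. If row $\ell$ is slack, then for every $j$
\[
\hat A_\ell\sigma^j_\nu(\tilde y)\le\hat A_\ell\sigma_\infty(\tilde y)+\delta_\nu\le\hat b_\ell-\theta\gamma+\delta_\nu=\hat b_\ell .
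\]
If it is not slack, then $\hat A_\ell\sigma_\infty(\bar x)=\hat b_\ell\ge\hat A_\ell\sigma_\infty(y)$, so $\hat A_\ell(y^i-\bar x^i)\le0$. Thus for every $j$
\[
\hat A_\ell\sigma^j_\nu(y)=\hat A_\ell\sigma^j_\nu(\bar x)+[T^\nu]_{ji}\hat A_\ell(y^i-\bar x^i)\le\hat b_\ell .
\]
The same bound holds at $x^\circ\in\Q_\nu$, hence at $\tilde y$. This proves the claim.

The VI now gives $F_\nu(\bar x)^\top(\bar x-\tilde y)\le0$. Since $\|\tilde y-y\|\le\theta D$,
\begin{equation}\label{eq:gap}
F_\infty(\bar x)^\top(\bar x-y)\le(F_\infty(\bar x)-F_\nu(\bar x))^\top(\bar x-\tilde y)+F_\infty(\bar x)^\top(\tilde y-y)\le\eta_\nu D+\theta MD=\varepsilon_\nu .
\end{equation}
By convexity of the cost, $J^i(\bar x^i,\sigma_\infty(\bar x))-J^i(y^i,\sigma_\infty(y))$ is at most the left side of~\eqref{eq:gap}.
\end{proof}

\subsection{Convergence of Algorithm 1}

\begin{theorem}\label{thm:alg}
Suppose that $\Q_\nu\ne\emptyset$, that $F_\nu$ is $\alpha$-strongly monotone and $L$-Lipschitz, and that $\tau>0$ satisfies
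\begin{equation}\label{eq:tau}
1/\tau-\tau\|A_\nu\|^2\ge L^2/\alpha .
\end{equation}
Then $x_k\to\bar x_\nu$ from every initial condition.
\end{theorem}

Solving~\eqref{eq:tau} for $\tau$ gives the step-size bound of~\cite[Theorem~3]{PGL}, with equality allowed. We drop the subscript $\nu$ from $F_\nu$, $A_\nu$, $\Q_\nu$ and $\bar x_\nu$. Since $\sigma^i_k=\sigma^i_\nu(x_k)$ for $k\ge1$, we may discard the first iteration, renumber, and write the algorithm as
\begin{equation}\label{eq:iter}
\begin{aligned}
x_{k+1}&=\Pi_\X[x_k-\tau(F(x_k)+A^\top\lambda_k)],\\
\lambda_{k+1}&=\Pi_{\R^{Nm}_{\ge0}}[\lambda_k+\tau v_{k+1}],\qquad v_{k+1}:=A(2x_{k+1}-x_k)-b .
\end{aligned}
\end{equation}
Let $z_k:=[x_k;\lambda_k]\in\mathcal Z:=\X\times\R^{Nm}_{\ge0}$ and $\Phi:=\left[\begin{smallmatrix}I/\tau&-A^\top\\-A&I/\tau\end{smallmatrix}\right]$. For any vector $z=[x;\lambda]$, \eqref{eq:tau} gives
\begin{equation}\label{eq:norm}
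\|z\|_\Phi^2:=z^\top\Phi z=\tfrac1\tau\|\lambda-\tau Ax\|^2+\tfrac1\tau\|x\|^2-\tau\|Ax\|^2\ge\tfrac1\tau\|\lambda-\tau Ax\|^2+\tfrac{L^2}{\alpha}\|x\|^2,
\end{equation}
so $\|\cdot\|_\Phi$ is a norm. Denote the step lengths by $r_k:=\|z_k-z_{k-1}\|_\Phi$ and $s_k:=\|x_k-x_{k-1}\|$.

\begin{lemma}\label{lem:step}
Let $\bar\lambda\ge0$ be arbitrary, $\bar z:=[\bar x;\bar\lambda]$ and $\Lambda(x):=F(\bar x)^\top(x-\bar x)+\bar\lambda^\top(Ax-b)$. For $k\ge1$,
\begin{align}
r_{k+1}^2+\alpha s_k^2&\le r_k^2,\label{eq:A}\\
\|z_{k+1}-\bar z\|_\Phi^2+\alpha\|x_k-\bar x\|^2&\le\|z_k-\bar z\|_\Phi^2-2\Lambda(x_{k+1}).\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
For $z=[x;\lambda]$ and $z'=[x';\lambda']$ in $\mathcal Z$, put $G(z,z'):=\Phi(z'-z)+[F(x)+A^\top\lambda';\,b-Ax']$. The two projection inequalities for~\eqref{eq:iter}, added and divided by $\tau$, read
\begin{equation}\label{eq:proj}
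G(z_k,z_{k+1})^\top(z_{k+1}-w)\le0\qquad\text{for all }w\in\mathcal Z.
\end{equation}
Take also $w,w'\in\mathcal Z$ with primal parts $y,y'$. Let $u:=z-w$ and $u':=z'-w'$, and let $h$ be the primal part of $u'-u$. The terms in $A$ outside $\Phi$ cancel by skew-symmetry, so
\begin{align}
2(G(z,z')-G(w,w'))^\top u'
&=\|u'\|_\Phi^2-\|u\|_\Phi^2+\|u'-u\|_\Phi^2+2(F(x)-F(y))^\top(x-y+h)\notag\\
&\ge\|u'\|_\Phi^2-\|u\|_\Phi^2+\tfrac{L^2}{\alpha}\|h\|^2+2\alpha\|x-y\|^2-2L\|x-y\|\|h\|\notag\\
&\ge\|u'\|_\Phi^2-\|u\|_\Phi^2+\alpha\|x-y\|^2,\label{eq:key}
\end{align}
where we used~\eqref{eq:norm} and then completed the square. Now set $(z,z')=(z_k,z_{k+1})$. For $(w,w')=(z_{k-1},z_k)$, the left side of~\eqref{eq:key} is non-positive by~\eqref{eq:proj} at steps $k$ and $k-1$. This is~\eqref{eq:A}. For $w=w'=\bar z$, \eqref{eq:proj} bounds the left side by
\[
-2G(\bar z,\bar z)^\top(z_{k+1}-\bar z)=-2\Lambda(x_{k+1})-2\lambda_{k+1}^\top(b-A\bar x)\le-2\Lambda(x_{k+1}),
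\]
which gives~\eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take $\bar\lambda=0$, and put $d_k:=\|z_k-\bar z\|_\Phi$ and $g_k:=2\max\{0,F(\bar x)^\top(\bar x-x_{k+1})\}$. By~\eqref{eq:B},
\begin{equation}\label{eq:d}
d_{k+1}^2+\alpha\|x_k-\bar x\|^2\le d_k^2+g_k .
\end{equation}
We write $C$ for constants that do not depend on the iteration index. Since $\X$ is compact, the sequences $x_k$, $F(x_k)$, $g_k$, $v_k$ and $\lambda_k-\lambda_{k-1}$ are bounded. In particular~\eqref{eq:d} gives $d_k^2\le Ck$, so $\|\lambda_k\|\le C\sqrt k$.

\emph{i) The steps satisfy $r_k=O(1/\sqrt k)$.} The vector $(x_k-x_{k-1})/\tau+F(x_{k-1})+A^\top\lambda_{k-1}$ differs from $A^\top\lambda_k$ by a bounded amount. The projection inequality for $x_k$ therefore yields
\begin{equation}\label{eq:normal}
\lambda_k^\top A(x_k-y)\le C\|x_k-y\|\qquad\text{for all }y\in\X .
\end{equation}
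The dual update gives $\lambda_k-\lambda_{k-1}\ge\tau v_k$, with equality in each entry where $\lambda_k$ is positive. Hence $p_k:=\lambda_k^\top(\lambda_k-\lambda_{k-1})$ equals $\tau\lambda_k^\top v_k$, and
\[
\|\lambda_{k+1}-\lambda_k\|^2=p_{k+1}-\lambda_k^\top(\lambda_{k+1}-\lambda_k)\le p_{k+1}-p_k+\tau\lambda_k^\top(v_k-v_{k+1}).
\]
As $v_k-v_{k+1}=A(x_k-x_{k-1})+2A(x_k-x_{k+1})$, the last term is at most $C(s_k+s_{k+1})$ by~\eqref{eq:normal}. The definition of $\Phi$ also gives $\tau r_{k+1}^2\le\|\lambda_{k+1}-\lambda_k\|^2+Cs_{k+1}$. Therefore
\[
\tau r_{k+1}^2\le p_{k+1}-p_k+C(s_k+s_{k+1}).
\]
Sum this over $K\le k<2K$. By~\eqref{eq:A}, $r_k$ is non-increasing and $\sum_{k\ge K}s_k^2\le r_K^2/\alpha$. Using $|p_k|\le C\sqrt k\,r_k$ and Cauchy--Schwarz, we get
\[
\tau Kr_{2K}^2\le|p_{2K}|+|p_K|+C\textstyle\sum_{k=K}^{2K}s_k\le C\sqrt K\,r_K .
\]
So $a_K:=\sqrt K\,r_K$ satisfies $a_{2K}^2\le Ca_K$, and by induction $a_K\le\max\{a_1,C\}$ when $K$ is a power of two. Since $r_k$ is non-increasing, i) follows.

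\emph{ii) Conclusion.} By i),
\[
Ax_k-b\le(\lambda_k-\lambda_{k-1})/\tau-A(x_k-x_{k-1})\to0,
\]
so all cluster points of $(x_k)$ lie in $\Q$. As $\bar x$ solves $\mathrm{VI}(\Q,F)$, this implies $g_k\to0$, and then $d_k^2=o(k)$ by~\eqref{eq:d}. Using~\eqref{eq:d} again, together with $d_k-d_{k+1}\le r_{k+1}$,
\[
\alpha\|x_k-\bar x\|^2\le r_{k+1}(d_k+d_{k+1})+g_k=O(1/\sqrt k)\,o(\sqrt k)+g_k\to0 .\qedhere
\]
\end{proof}

\subsection{Relation with the literature under Slater's condition}\label{sec:slater}

It is common to assume Slater's condition, as in~\cite{BG}. Suppose then that some $x^\circ\in\X$ has $\hat A\sigma_\infty(x^\circ)<\hat b$, so that $A_\nu x^\circ<b$ for all large $\nu$. Both proofs become shorter.

In Theorem~\ref{thm:nash} every row is slack. The second case disappears, and~\eqref{eq:gap} holds for all $y\in\Q_\infty$. Choosing for $y$ the solution $\bar x_\infty$ of $\mathrm{VI}(\Q_\infty,F_\infty)$ also recovers the limit in~\cite[Theorem~2]{PGL}, now with a rate:
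\[
2\alpha\|\bar x_\nu-\bar x_\infty\|^2\le(F_\infty(\bar x_\nu)-F_\infty(\bar x_\infty))^\top(\bar x_\nu-\bar x_\infty)\le F_\infty(\bar x_\nu)^\top(\bar x_\nu-\bar x_\infty)\le\varepsilon_\nu .
\]

In Theorem~\ref{thm:alg} only~\eqref{eq:B} is needed. The point $\bar x$ minimizes the linear function $F(\bar x)^\top x$ over $\{x\in\X\mid Ax\le b\}$. This convex program is strictly feasible, so it has a Lagrange multiplier~\cite[Section~8.3]{Luenberger}, that is, a $\bar\lambda\ge0$ with $\Lambda\ge0$ on $\X$. Summing~\eqref{eq:B} gives $\sum_k\|x_k-\bar x\|^2<\infty$, which ends the proof.

\section{Example: the role of non-emptiness}\label{sec:example}

Take $N=n=m=2$, $J^i=\frac12\|x^i\|^2$ and
\[
T=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix},\qquad
\hat A=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad\hat b=0 .
\]
Then $T^\nu=\frac12\left[\begin{smallmatrix}1+q&1-q\\1-q&1+q\end{smallmatrix}\right]$ with $q=2^{-\nu}$. Condition~\eqref{eq:old} holds because $\hat A$ is invertible, so both choices of $\X^i$ below meet all the printed assumptions of~\cite{PGL}. The constraint $\hat A\xi\le0$ means $\xi_2\le-|\xi_1|$, which forces $\xi=0$ when $\xi_2\ge0$.

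\subsection{Assumption~\ref{as:Q} cannot be omitted}

Let $\X^1=[1,2]\times[0,1]$ and $\X^2=[-1,0]\times[0,1]$. Then $\Q_\infty$ consists of the single point $x^1=[1;0]$, $x^2=[-1;0]$. It is a Nash equilibrium, and it is the only $\varepsilon$-Nash equilibrium for any $\varepsilon$.

Suppose that $x_k$ converges to this point, for some $\nu$, some $\tau>0$ and some initial condition. The two local averages tend to $[q;0]$ and $[-q;0]$, so $v_k\to[q;-q;-q;q]$ in~\eqref{eq:iter}. It follows that
\[
\lambda^1_k/k\to\tau[q;0],\qquad\lambda^2_k/k\to\tau[0;q],\qquad\mu^2_k/k\to\tfrac{\tau q}{2}[1-q;\,1+q].
\]
The first entry of $\hat A^\top\mu^2_k/k$ thus tends to $-\tau q^2<0$. For all large $k$, the primal update then sets the first entry of agent 2's strategy to its upper bound $0$. This contradicts convergence to $-1$. Hence \cite[Theorem~1]{PGL} is false as printed, and adding $\Q_\infty\ne\emptyset$ does not repair it.

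\subsection{Set convergence is not necessary}

Let $\X^1=\X^2=[-1,1]\times[0,1]$. Since $T^\nu$ is invertible, $\Q_\nu=\{0\}$ for every $\nu$, whereas $\Q_\infty$ is the segment $\{x\mid x^1=-x^2=[t;0],\ |t|\le1\}$. Theorem~\ref{thm:main} applies, although the convergence $\Q_\nu\to\Q_\infty$ on which the proof in~\cite{PGL} rests does not hold.

\section{Conclusions and future work}\label{sec:end}

The theorem of Parise, Gentile and Lygeros holds whenever their auxiliary problem is feasible for some $\nu$, and its proof needs no sensitivity theory. The argument also bounds the number of communications needed for a given precision, a question raised in~\cite[Section~VI]{PGL}. When $\Q_\infty$ is non-empty but every $\Q_\nu$ is empty, Section~\ref{sec:example} shows that a general guarantee would require a different algorithm or a notion of equilibrium that tolerates small constraint violations.

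\end{document}
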